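# Nested Entropic Value-at-Risk of Periodic Diffusions: The Smallest Critical Exponent Is $2-\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Brownian motion, nesting the Entropic Value-at-Risk over steps of length $h$ gives a nontrivial limit when the risk level is proportional to $h$. This paper determines how far that rule can fail for one-dimensional diffusions in natural scale with a periodic, atomless speed measure of full support. The critical exponent is the infimum of all $a$ for which the levels $h^a$ make the average nested risk premium of the terminal state vanish. We prove that its range is exactly $[2-\sqrt2,\,1]$.

For a family of non-arithmetic self-similar speed measures, and Lipschitz terminal costs that are periodic up to a linear term, we also identify the limit at the critical level. Its generator has a singular drift term above spectral dimension $2-\sqrt2$, a nonlocal term below it, and both terms at that dimension.

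**Keywords:** Nested risk measures, Speed measure, Spectral dimension

**Classification:** 91G70, 60J60, 28A80

## 1 Introduction

This paper asks how far the continuous time theory of nested risk measures extends beyond Itô processes. Pichler and Schlotter (2020) nest the Entropic Value-at-Risk
$$\mathrm{EV@R}_\beta(Y)=\sup\{\mathbb E\,YZ:\ Z\ge0,\ \mathbb E Z=1,\ \mathbb E\,Z\log Z\le\beta\}\tag{1}$$
with the level $\beta=\beta_0h$ on a step of length $h$. For Itô processes they obtain the $g$-expectation with driver $\sqrt{2\beta_0}\,|z|$. They regard EV@R as universal, since other coherent risk measures give the same driver, and as natural, since its level is proportional to time.

We show that these conclusions do not extend to continuous strong Markov martingales on the line. No control is needed for this. We use the horizon one, equidistant partitions, and diffusions with generator $\frac{d}{dm}\frac{d}{dx}$, where the speed measure $m$ is periodic, atomless and of full support. There are three main results.

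1. The critical exponent of every such diffusion lies in $[2-\sqrt2,1]$ (Theorem 7).

2. For a family of self-similar measures with spectral dimension $2\gamma\in(0,1)$ the critical exponent is
$$a=\max\Big\{2\gamma,\ \frac{1-2\gamma}{1-\gamma}\Big\}.$$
Together with Brownian motion, this family attains every value in $[2-\sqrt2,1]$ (Theorem 12). The minimum occurs at $\gamma_*:=1-1/\sqrt2$.

3. Consider a non-arithmetic member of this family, the levels $\beta_0h^a$, and a Lipschitz terminal cost that is periodic up to a linear term. The nested risk converges to the solution of
$$\partial_tu\cdot m=\partial_x^2u+\mathbb 1_{\gamma\ge\gamma_*}\,\kappa_2\sqrt{2\beta_0}\,|\partial_xu|\,\nu+\mathbb 1_{\gamma\le\gamma_*}\,\beta_0\,Ju\cdot m\tag{2}$$
(Theorem 18). Here $t$ is the remaining time, $\kappa_2>0$, $J$ is a nonlocal operator, and the measure $\nu$ is singular to both $m$ and Lebesgue measure.

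The two terms have a simple interpretation. The unit interval consists of about $h^{-\gamma}$ cells, each of which the process crosses in time $h$. A small tilt of the law creates a bias $\sqrt\beta$ per cell, which matters once $\beta\approx h^{2\gamma}$. Alternatively, the entropy can be spent on crossing the whole interval in one step. This event has log-probability of order $-h^{-\gamma/(1-\gamma)}$, so it matters once $\beta\approx h^{1-\gamma/(1-\gamma)}$. The cheaper mechanism determines the limit.

Scaling limits of nested risk measures were obtained by Stadje (2010) for Brownian noise and by Madan et al. (2017) for Lévy noise. Pichler and Schlotter (2022) show that all their divisible families, whose premium is of order $\sqrt h$ per unit of deviation, give the same generator for Itô processes up to a constant. Fuhrmann et al. (2026) iterate one-step operators based on optimal transport. Liu and Qian (2018) study backward equations on the Sierpinski gasket with a prescribed driver. We know of no earlier result on nested risk measures for singular speed measures.

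The linear theory of our examples is known. Its exponents and short time estimates are due to Fujita (1990) and Kumagai (1997); see also Barlow and Kumagai (2001). The renewal method comes from Kigami and Lapidus (1993) and Solomyak and Verbitsky (1995). Lemmas 9 and 15 adapt this theory, and we prove them in the form required here.

**Outline of the paper.** Section 2 fixes the setting and Section 3 proves the general bounds. Section 4 computes the critical exponent of the examples. Section 5 derives (2) and compares it with $g$-expectations and with the nested mean semi-deviation. The appendix contains the estimates for the diffusion itself.

## 2 Notation and preliminaries

The letters $c,C$ denote positive constants, which may depend on $m$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. *Periodic* always means of period one. Throughout, $h=1/n$ and $0<\beta\le1$.

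### 2.1 Bounds for the Entropic Value-at-Risk

For $Y$ with all exponential moments, Ahmadi-Javid (2012) gives
$$\mathrm{EV@R}_\beta(Y)=\inf_{\lambda>0}\lambda^{-1}\big(\beta+\log\mathbb E e^{\lambda Y}\big).\tag{3}$$

**Lemma 1.** *Put $r(Y):=\mathrm{EV@R}_\beta(Y)-\mathbb EY\ge0$.*

*(i) If $Y'$ is an independent copy of $Y$, then $r(Y)\ge\frac14\sqrt\beta\,\mathbb E|Y-Y'|$.*

*(ii) If $\mathbb P(G)\ge e^{-H}$ and $H\ge1$, then $r(Y)\ge\frac\beta H(\mathbb E[Y\mid G]-\mathbb EY)$.*

*(iii) If $|Y-\mathbb EY|\le b$, then $|r(Y)-\sqrt{2\beta}\,\mathrm{sd}(Y)|\le2\beta b$, where sd is the standard deviation.*

*Proof.* Assume $\mathbb EY=0$. For (i) take $Z=1+\frac12\sqrt\beta(\operatorname{sign}Y-\mathbb E\operatorname{sign}Y)$ in (1). Its entropy is at most $\operatorname{Var}Z\le\beta$, and $\mathbb EYZ=\frac12\sqrt\beta\,\mathbb E|Y|$.

For (ii) take $Z=1-\frac\beta H+\frac\beta H\mathbb 1_G/\mathbb P(G)$, which is feasible by convexity of the entropy.

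For (iii) let $\sigma=\mathrm{sd}(Y)>0$. Bernstein's bound $\log\mathbb Ee^{\lambda Y}\le\frac{\lambda^2\sigma^2}{2(1-\lambda b/3)}$, $\lambda<3/b$, and (3) give $r(Y)\le\sigma\sqrt{2\beta}+\beta b/3$. Conversely, take $Z=1+\lambda Y$ with $\lambda=\sqrt{2\beta}/(\sigma+b\sqrt{2\beta})$. Since $(1+z)\log(1+z)\le z+\frac12z^2(1+|z|)$ for $|z|\le1$, its entropy is at most $\frac12\lambda^2\sigma^2(1+\lambda b)\le\beta$. Finally, $\mathbb EYZ=\lambda\sigma^2\ge\sigma\sqrt{2\beta}-2\beta b$. □

### 2.2 Periodic diffusions

**Definition 2** (Periodic diffusion). Let $m$ be a periodic, atomless measure on $\mathbb R$ with full support and $m([0,1])=1$. The *periodic diffusion* $X$ with speed measure $m$ is the diffusion with generator $L=\frac d{dm}\frac d{dx}$.

We use the following standard facts (Itô and McKean (1965)). The process $X$ is a continuous time change of Brownian motion, and we give it the time-changed Brownian filtration. Its semigroup $P_t$ is self-adjoint on $L^2(m)$, with Dirichlet form $\int f'^2dx$. Functions in the domain of $L$ are $C^1$ and satisfy $f''=Lf\cdot m$.

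The transition density $p_t(x,y)$ with respect to $m$ is positive, symmetric and jointly continuous. For a measure $\mu$ put $P_t\mu(x)=\int p_t(x,y)\,\mu(dy)$. The Itô–Tanaka formula gives
$$\mathbb E_x|X_t-x|=2\int_0^tp_s(x,x)\,ds,\qquad P_tf-f=\int_0^tP_sf''\,ds,\tag{4}$$
the latter for Lipschitz $f$ such that $f''$ is a periodic signed measure.

Let $T_y$ be the hitting time of $y$. Let $\varphi_\lambda$ and $\psi_\lambda$ be the increasing and decreasing positive solutions of $Lf=\lambda f$, with Wronskian one. The resolvent density is $G_\lambda(x,y)=\varphi_\lambda(x\wedge y)\psi_\lambda(x\vee y)$, and $\mathbb E_xe^{-\lambda T_y}=\varphi_\lambda(x)/\varphi_\lambda(y)$ for $x<y$.

By periodicity, a unit shift multiplies $\varphi_\lambda$ by a number $e^{\Lambda(\lambda)}$ and $\psi_\lambda$ by $e^{-\Lambda(\lambda)}$. Thus
$$\mathbb E_xe^{-\lambda T_{x\pm k}}=e^{-k\Lambda(\lambda)},\qquad k\in\mathbb N,\tag{5}$$
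and $\Lambda(\lambda)\to\infty$ as $\lambda\to\infty$. Hence $\sup_{s\le t}|X_s-x|$ has all exponential moments, uniformly in $x$, and $X$ is a martingale.

Copies of $X$ can be coupled so that they stay ordered. Together with the martingale property, this shows that $P_t$ preserves monotonicity and does not increase Lipschitz constants.

### 2.3 The nested risk premium

Let $Sf(x)$ be $\mathrm{EV@R}_\beta(f(X_h))$ computed under $\mathbb P_x$, and put $Rf:=Sf-P_hf$. The operator $R$ is nonnegative and sublinear. By the Markov property, the nested Entropic Value-at-Risk of a terminal cost $\Psi(X_1)$ is $S^n\Psi(x)$.

**Definition 3** (Critical exponent). With $\mathrm{id}(x)=x$, the *average risk premium* and the *critical exponent* are
$$\Pi_n(\beta):=\int_0^1(S^n\mathrm{id}-\mathrm{id})\,dm,\qquad a(m):=\inf\{a>0:\ \Pi_n(h^a)\to0\text{ as }n\to\infty\}.$$

The premium is nondecreasing in $\beta$. For Lebesgue measure, $X$ is a Brownian motion with variance $2t$. In that case $\Pi_n(\beta)=2\sqrt{\beta/h}$ by Pichler and Schlotter (2020, Proposition 9), so $a(m)=1$.

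## 3 A lower bound for the critical exponent

In this section $X$ is any periodic diffusion. Let $\mathcal M$ be the set of nondecreasing $f$ with $f(x+1)=f(x)+1$. Both $P_t$ and $S$ preserve $\mathcal M$, by the ordered coupling. For $f\in\mathcal M$ define
$$\Gamma_t(f):=\int_0^1\mathbb E_x|f(X_t)-f(x)|\,m(dx).$$

**Lemma 4.** *For $f\in\mathcal M$ the function $t\mapsto\Gamma_t(f)$ is nondecreasing and concave. Moreover,*
$$\Gamma_t(P_sf)\le\Gamma_{t+2s}(f)\qquad\text{and}\qquad\int_0^1Rf\,dm\ge\tfrac14\sqrt\beta\,\Gamma_{2h}(f).$$

*Proof.* Suppose that an integrand in several variables is invariant under simultaneous integer shifts, and that one variable is restricted to $[0,1)$. Then the integral does not depend on which variable is restricted. In particular, $P_t$ is a self-adjoint contraction semigroup on the functions satisfying $g(x+1)=e^{i\omega}g(x)$, with the inner product of $L^2([0,1],m)$.

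The function $g_\omega=e^{i\omega f}$ belongs to this space. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\omega z)\,\omega^{-2}d\omega$ gives
$$\Gamma_t(f)=\frac2\pi\int_0^\infty\langle g_\omega,(1-P_t)g_\omega\rangle\,\frac{d\omega}{\omega^2}.$$
The spectral theorem now yields the first assertion.

Jensen's inequality bounds $\Gamma_t(P_sf)$ by the integral of $|f(y')-f(x')|\,p_s(x',x)p_t(x,y)p_s(y,y')$ with $x\in[0,1)$. Restricting $x'$ instead gives $\Gamma_{t+2s}(f)$. The last inequality follows from Lemma 1(i) in the same way. □

The next two propositions quantify the two mechanisms described in the introduction.

**Proposition 5** (Small tilts). *With $D:=\sqrt\beta\,\Gamma_h(\mathrm{id})/h$ we have $\Pi_n(\beta)\ge D/(6+D)$.*

*Proof.* Let $u_k=S^k\mathrm{id}$ and $\Pi=\Pi_n(\beta)$. We may assume $\Pi<1$. Since $m$ is invariant on the circle, the nonnegative periodic functions $u_n-\mathrm{id}$ and $\sum_{k<n}Ru_k$ both have integral $\Pi$ over a period.

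Consider the time average
$$\bar u:=\sum_{k<n}\int_0^hP_su_k\,ds\in\mathcal M.$$
It satisfies
$$L\bar u=\sum_{k<n}(P_hu_k-u_k)=(u_n-\mathrm{id})-\sum_{k<n}Ru_k.$$
The periodic function $\bar u'$ therefore has oscillation at most $\Pi$. Its mean is one, so $\bar u'\ge1-\Pi$.

By Lemma 4, for $s\le h$,
$$\Gamma_h(P_su_k)\le\Gamma_{3h}(u_k)\le\tfrac32\Gamma_{2h}(u_k)\le\frac6{\sqrt\beta}\int_0^1Ru_k\,dm.$$
Hence $(1-\Pi)\Gamma_h(\mathrm{id})\le\Gamma_h(\bar u)\le6h\Pi/\sqrt\beta$, which is the claim. □

For $\gamma\in(0,\frac12)$ we write from now on
$$\alpha:=\frac1{1-\gamma},\qquad\theta:=\gamma\alpha.$$
Then $2\gamma\ge1-\theta$ if and only if $\gamma\ge\gamma_*$. At $\gamma_*$ both sides equal $2-\sqrt2$.

**Proposition 6** (Rare crossings). *Suppose that $\Gamma_t(\mathrm{id})\le Ct^{1-\gamma}$ for all $t\le1$, where $\gamma\in(0,\frac12)$. Then $\Pi_n(\beta)\ge c\,\beta h^{\theta-1}$ for all large $n$ and all $\beta\le1$.*

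*Proof.* We first show
$$\Lambda'(\lambda)=\int_0^1G_\lambda(y,y)\,m(dy),\tag{6}$$
the analogue of a formula of Johnson and Moser (1982). Omit the index $\lambda$. We have $\Lambda'=\mathbb E_0[T_1e^{-\lambda T_1}]/\mathbb E_0e^{-\lambda T_1}$. By the Markov property this equals
$$\int_{-\infty}^1\Big(G(0,y)-\frac{\varphi(0)}{\varphi(1)}G(1,y)\Big)\frac{\varphi(y)}{\varphi(0)}\,m(dy)=H(0)+\int_0^1\varphi\psi\,dm-H(1),$$
where $H(x)=\frac{\psi(x)}{\varphi(x)}\int_{-\infty}^x\varphi^2dm$. As $H$ is periodic, (6) follows.

The function $s\mapsto p_s(y,y)$ is nonincreasing, so (4) and (6) give $\Lambda'(\lambda)\le\Gamma_{1/\lambda}(\mathrm{id})$. Thus $\Lambda(\lambda)\le C_1\lambda^\gamma$ for $\lambda\ge1$. Choose $\lambda$ with $\lambda h=(3C_1+1)\lambda^\gamma$. By (5),
$$\mathbb P_x(T_{x+3}\le h)\ge e^{-3\Lambda(\lambda)}-e^{-\lambda h}\ge\tfrac12e^{-3C_1\lambda^\gamma}\ge e^{-Ch^{-\theta}}.$$
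Also $\mathbb P_{x+3}(T_{x+2}\le h)\le e^{1-\Lambda(1/h)}\le\frac12$ for small $h$. Hence the event $\{X_h\ge x+2\}$ has probability at least $e^{-Ch^{-\theta}}$.

Every $f\in\mathcal M$ satisfies $f(y)\le f(x)+y-x+1$, so $P_hf\le f+1$. On the event above we have $f(X_h)\ge f(x)+2$. Lemma 1(ii) therefore gives $Rf\ge c\beta h^\theta$ everywhere. Summing over the $n$ steps completes the proof. □

**Theorem 7** (Bounds for the critical exponent). *Every periodic diffusion satisfies*
$$\limsup_{n\to\infty}\Pi_n\big(h^{2-\sqrt2}\big)>0\qquad\text{and}\qquad2-\sqrt2\le a(m)\le1.$$

*Proof.* If $t^{\gamma_*-1}\Gamma_t(\mathrm{id})$ is bounded on $(0,1]$, the first assertion follows from Proposition 6. Otherwise, since $\Gamma_t$ is monotone, this expression is unbounded along $t=1/n$. Then $D$ in Proposition 5 is unbounded for $\beta=h^{2\gamma_*}$, and the first assertion follows again. It implies $a(m)\ge2-\sqrt2$.

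For the upper bound use the same $\lambda$ in (3) at every stage, as in Pichler and Schlotter (2020, Theorem 12). For $\lambda\le1$ this gives
$$S^n\mathrm{id}(x)-x\le\lambda^{-1}\big(n\beta+\log\mathbb E_xe^{\lambda(X_1-x)}\big)\le n\beta/\lambda+C\lambda.$$
Thus $\Pi_n(\beta)\to0$ whenever $n\beta\to0$. □

## 4 Self-similar diffusions and nested risk measures

We now show that Theorem 7 is sharp, using a classical family of singular doubling measures (cf. Kahane (1969)).

**Definition 8** (Self-similar diffusion). Let $p\in(0,\frac13)$. The periodic measure $m=m_p$ divides the mass of each triadic interval among its three thirds in the proportions $(p,1-2p,p)$. Put $\tau_1=\tau_3=p/3$ and $\tau_2=(1-2p)/3$, and define $\gamma$ by
$$\tau_1^\gamma+\tau_2^\gamma+\tau_3^\gamma=1.$$
The periodic measure $\nu$ is constructed in the same way from the proportions $(\tau_1^\gamma,\tau_2^\gamma,\tau_3^\gamma)$.

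The Cauchy–Schwarz inequality gives $\gamma<\frac12$. The map $p\mapsto\gamma$ is continuous, with limits $0$ and $\frac12$ at the endpoints, so it takes every value in between. The number $2\gamma$ is the spectral dimension. Lebesgue measure, $m$ and $\nu$ have different digit frequencies, so they are pairwise singular.

### 4.1 Estimates for the diffusion

Let $d(x,y)$ be the $\nu$-measure of the interval between $x$ and $y$, and set
$$I_r(x):=\{y:d(x,y)\le r\},\qquad\ell_t(x):=|I_{t^\gamma}(x)|.$$

**Lemma 9.** *There are $K<\infty$ and $0<\delta<\min\{1,\frac1\gamma-\alpha\}$ such that the following hold for all $0<t\le1$.*

*(i) For bounded intervals $I\subset I'$, and $\mu$ equal to $m$ or to Lebesgue measure,*
$$c\Big(\frac{\nu(I)}{\nu(I')}\Big)^K\le\frac{\mu(I)}{\mu(I')}\le C\Big(\frac{\nu(I)}{\nu(I')}\Big)^\delta.$$
*If $\nu(I)\le2$, then $|I|\,m(I)\asymp\nu(I)^{1/\gamma}$.*

*(ii) $\mathbb P_x\big(\sup_{s\le t}d(x,X_s)\ge zt^\gamma\big)\le Ce^{-cz^\alpha}$ for $z\ge0$.*

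*(iii) $\|X_t-x\|_{L^q(\mathbb P_x)}\asymp\ell_t(x)$ for $q=1,2$.*

*(iv) The derivative $\partial_xp_t(x,y)$ exists and is jointly continuous, and*
$$p_t(x,y)+|\partial_xp_t(x,y)|\le Ct^{-1}e^{-c\,d(x,y)/t^\gamma}.$$

The proof is in the appendix. Cutting an interval $I$ into pieces of $\nu$-measure between $r$ and $2r$, we obtain from (i)
$$\int_I|I_r(x)|\,m(dx)\asymp\nu(I)\,r^{1/\gamma-1}\qquad\text{for }r\le\min\{1,\nu(I)\}.\tag{7}$$

### 4.2 The order of the risk premium

Under $\mathbb P_x$ put $\xi:=d(x,X_h)/h^\gamma$.

**Lemma 10** (One step). *If $|Y|\le b_1(1+\xi)^K$ and $|Y|\le b_2(1+\xi)^\alpha$, then $\mathrm{sd}(Y)\le Cb_1$ and*
$$\big|r(Y)-\sqrt{2\beta}\,\mathrm{sd}(Y)\big|\le C(\beta^{3/4}b_1+\beta b_2).$$

*Proof.* The first claim follows from Lemma 9(ii). Put $N=1+\log(1/\beta)$, $Y_1=Y\mathbb 1_{\xi\le N}$ and $Y_2=Y-Y_1$. Since $|Y_1|\le Cb_1\beta^{-1/4}$, Lemma 1(iii) gives the second claim for $Y_1$.

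As $\alpha>1$, Lemma 9(ii) yields $\mathbb E[e^{c(1+\xi)^\alpha};\xi>N]\le C\beta$ for small $c$. Hence $\|Y_2\|_2\le Cb_2\sqrt\beta$. Taking $\lambda=c/b_2$ in (3) also gives $\mathbb E|Y_2|\le\mathrm{EV@R}_\beta(|Y_2|)\le C\beta b_2$. By subadditivity, adding $Y_2$ changes each of $r$ and $\sqrt{2\beta}\,\mathrm{sd}$ by at most $C\beta b_2$. □

We measure the strength of the two mechanisms by
$$A_h:=\sqrt{2\beta}\,h^{-\gamma},\qquad B_h:=\beta h^{\theta-1},$$
and their spatial distribution by
$$\omega_h(x):=h^{\gamma-1}\ell_h(x),\qquad M_h(x):=\sup_{r\ge h^\gamma}r^{-\alpha}|I_r(x)|.$$
We also use the seminorm
$$[f]_h:=\sup_{x,y}\frac{|f(y)-f(x)|}{|y-x|+\ell_h(x)}\le\operatorname{Lip}f.$$

The variable $Y=f(X_h)-f(x)$ satisfies $|Y|\le2[f]_h|I_{(1+\xi)h^\gamma}(x)|$. So Lemma 10 applies with $b_1=C[f]_h\ell_h(x)$ and $b_2=2[f]_hh^\theta M_h(x)$. Writing $D_hf(x):=h^{-1}\sqrt{2\beta}\,\mathrm{sd}_x(f(X_h))$, we get
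$$D_hf\le C[f]_hA_h\omega_h,\qquad|h^{-1}Rf-D_hf|\le C[f]_h\big(\beta^{1/4}A_h\omega_h+B_hM_h\big).\tag{8}$$

We next show that every interval $I$ with $h^\gamma\le\nu(I)\le1$ satisfies
$$\int_I\omega_h\,dm\le C\nu(I),\qquad\int_IB_hM_h\,dm\le C\big(B_h+A_h^2h^{\gamma/2}\big)\nu(I)^\delta.\tag{9}$$
The first bound is (7). For the second we use $M_h(x)\le C+C\sum_rr^{-\alpha}|I_r(x)|$, where $r$ runs over the powers of two in $[h^\gamma,1]$.

- The constant contributes $Cm(I)\le C\nu(I)^\delta$ to $\int_IM_h\,dm$.
- By Lemma 9(i), a term with $r>\nu(I)$ contributes at most $C\nu(I)^\delta r^{1/\gamma-\alpha-\delta}$. These bounds are summable.
- By (7), the other terms contribute at most $C\nu(I)\sum_rr^{(1-\theta-\gamma)/\gamma}$. This sum is bounded if $1-\theta>\gamma$. Otherwise its product with $B_h$ is at most $C\beta h^{-\gamma}(1+\log n)\le CA_h^2h^{\gamma/2}$.

This proves (9). Put $\eta:=\gamma\delta$.

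**Proposition 11** (Stability). *Let $A_h+B_h\le K_0$, and allow constants to depend on $K_0$. For Borel functions $f,g$ of finite seminorm and $0\le j<n$, the function $F=P_{jh}(Rf-Rg)$ satisfies*
$$\|F\|_\infty+[F]_h\le C(A_h+B_h)\,h\,\big((j+1)h\big)^{\eta-1}[f-g]_h.\tag{10}$$
*For $j\ge1$ the same bound holds for $\|F'\|_\infty$. If $\Psi$ is Lipschitz and $u_k=S^k\Psi$, then for $k\le n$*
$$[u_k]_h\le C\operatorname{Lip}\Psi,\qquad\|u_k-P_{kh}\Psi\|_\infty\le C(A_h+B_h)\operatorname{Lip}\Psi.\tag{11}$$

*Proof.* By sublinearity and (8), $|Rf-Rg|\le Ch[f-g]_h\,w$ with $w=A_h\omega_h+B_hM_h$. For $j\ge1$, cut the line into intervals of $\nu$-measure $(jh)^\gamma$. Lemma 9(iv) and (9) then give the bounds for $F$ and $F'$.

For $j=0$, note that $w\asymp w(x)$ on $I_{h^\gamma}(x)$ and that $m(I_{h^\gamma}(x))\asymp h/\ell_h(x)$. So (9) implies $w\le C(A_h+B_h)h^{\eta-1}\ell_h$. Lemma 9(i) gives $\ell_h(y)\le C(\ell_h(x)+|y-x|)$, and $\ell_h\le2$. This proves (10).

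The recursion $u_{k+1}=P_hu_k+Ru_k$ gives
$$u_k=P_{kh}\Psi+\sum_{j=0}^{k-1}P_{jh}Ru_{k-1-j}.\tag{12}$$
By (10), all $[u_k]_h$ are finite, and $Q:=\max_ke^{-\lambda kh}[u_k]_h$ satisfies
$$Q\le\operatorname{Lip}\Psi+CQ\int_0^\infty t^{\eta-1}e^{-\lambda t}dt.$$
A large $\lambda$ yields the first bound in (11). Inserting it into (10) and (12) yields the second. □

**Theorem 12** (Order of the premium). *For every $p\in(0,\frac13)$, all large $n$, and all $\beta$ with $A_h+B_h\le1$,*
$$\Pi_n(\beta)\asymp\sqrt\beta\,h^{-\gamma}+\beta\,h^{-\frac{1-2\gamma}{1-\gamma}}.$$
*Consequently $a(m_p)=\max\{2\gamma,\frac{1-2\gamma}{1-\gamma}\}$. The critical exponents of periodic diffusions fill exactly the interval $[2-\sqrt2,1]$.*

*Proof.* The upper bound is (11). Lemma 9(iii) and (7) give $\Gamma_t(\mathrm{id})\asymp t^{1-\gamma}$. Propositions 5 and 6 therefore give the lower bounds $cA_h$ and $cB_h$.

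As $\gamma$ runs through $[\gamma_*,\frac12)$, the exponent runs through $[2-\sqrt2,1)$. Brownian motion has exponent one, and Theorem 7 excludes all other values. □

*Remark* 13. Pichler and Schlotter (2020, Definition 13) define the continuous time nested EV@R as an infimum over partitions, with levels proportional to the step lengths. For $\beta=\beta_0h$ we have $A_h+B_h\to0$. By (11), their risk measure therefore assigns to $\Psi(X_1)$ just its expectation. This holds for every $m_p$, every Lipschitz $\Psi$ and every bounded risk rate.

## 5 The limit at the critical level

**Assumption 14** (Non-arithmetic case). *The ratio $\log\tau_1/\log\tau_2$ is irrational.*

We impose this assumption throughout the section. It excludes only countably many $p$, because the ratio is strictly monotone in $p$.

It also holds whenever $\gamma=\gamma_*$. Indeed, suppose $\tau_1=z^j$ and $\tau_2=z^k$ with $j,k\in\mathbb N$. The equations $\sum\tau_i=\frac13$ and $\sum\tau_i^\gamma=1$ make both $z$ and $z^\gamma$ algebraic. By the Gelfond–Schneider theorem, $\gamma$ is then not an algebraic irrational.

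### 5.1 The risk generator

Weak convergence of periodic measures refers to the circle $\mathbb R/\mathbb Z$. The next lemma is proved in the appendix.

**Lemma 15.** *There are $\kappa_1,\kappa_2,c_*>0$ such that the following hold as $h\to0$.*

*(i) $h^{\gamma-1}\|X_h-x\|_{L^q(\mathbb P_x)}\,m(dx)\to\kappa_q\nu$ weakly, for $q=1,2$.*

*(ii) $-h^\theta\log\mathbb P_x(T_y\le h)\to c_*d(x,y)^\alpha$ for $x\ne y$.*

*(iii) For $\varepsilon>0$ and $c'<c_*$, eventually $\mathbb P_x(d(x,X_h)\ge r)\le2\exp(-c'r^\alpha h^{-\theta})$ for all $r\ge\varepsilon$.*

Fix $\beta_0>0$ and use the critical level $\beta=\beta_0h^{a(m)}$. Then
$$A_h\to A:=\sqrt{2\beta_0}\,\mathbb 1_{\gamma\ge\gamma_*},\qquad B_h\to B:=\beta_0\mathbb 1_{\gamma\le\gamma_*}.$$
Let $\mathcal L$ be the set of Lipschitz functions $f$ for which $f(x+1)-f(x)$ is constant. For $f\in\mathcal L\cap C^1$ define
$$Jf(x):=\sup_{y\ne x}\frac{(f(y)-f(x))_+}{c_*\,d(x,y)^\alpha},\qquad\mathcal Nf:=A\kappa_2|f'|\,\nu+B\,Jf\cdot m.$$
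A term with coefficient zero is omitted.

If $B>0$, then $1-\theta>\gamma$. By (7), the sum of $r^{-\alpha}|I_r(x)|$ over all powers of two $r\le1$ is then $m$-integrable over a period, and so is $M_0:=\sup_hM_h$. Moreover, $|Jf-Jg|\le C\operatorname{Lip}(f-g)M_0$. Letting $h\to0$ in (9), we obtain in all cases
$$|\mathcal Nf-\mathcal Ng|(I)\le C\operatorname{Lip}(f-g)\,\nu(I)^\delta\qquad\text{for }\nu(I)\le1.\tag{13}$$

**Proposition 16** (Risk generator). *For $f\in\mathcal L\cap C^1$ we have $h^{-1}Rf\cdot m\to\mathcal Nf$ weakly.*

*Proof.* The derivative $f'$ is uniformly continuous, $|X_h-x|\le C\ell_h(x)(1+\xi)^K$, and $\sup\ell_h\to0$. Hence, uniformly in $x$,
$$\mathrm{sd}_x(f(X_h))=|f'(x)|\,\|X_h-x\|_2+o(\ell_h(x)).$$
By Lemma 15(i) and (9), $D_hf\cdot m\to A\kappa_2|f'|\nu$. If $B=0$, then (8) and (9) complete the proof.

Let $B>0$. For $m$-almost every $x$,
$$\lim_{h\to0}\omega_h(x)=0\qquad\text{and}\qquad\lim_{r\to0}r^{-\alpha}|I_r(x)|=0.\tag{14}$$
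The second limit follows from the integrability noted above. For the first, $\omega_h(x)\asymp\nu(I_{h^\gamma}(x))/m(I_{h^\gamma}(x))$ and $\nu\perp m$. The differentiation theorem for measures applies because $(\mathbb R,d)$ is isometric to the line.

We claim that $h^{-1}Rf(x)\to BJf(x)$ whenever (14) holds.

*Lower bound.* Fix $y$ with $f(y)>f(x)$ and $\varepsilon>0$, and let $G=\{|X_h-y|\le\varepsilon\}$. For small $h$ the strong Markov property gives $\mathbb P_x(G)\ge\frac12\mathbb P_x(T_y\le h)$. Lemmas 15(ii) and 1(ii) yield
$$\liminf h^{-1}Rf(x)\ge B\,\frac{f(y)-f(x)-\varepsilon\operatorname{Lip}f}{c_*d(x,y)^\alpha+\varepsilon}.$$
Now let $\varepsilon\to0$ and take the supremum over $y$.

*Upper bound.* Split $f(X_h)-f(x)=Y'+Y''$ according to whether $d(x,X_h)\le\varepsilon$ or not. For $h^\gamma\le\varepsilon$, Lemma 10 gives
$$h^{-1}r(Y')\le C\operatorname{Lip}f\,\Big(A_h\omega_h(x)+B_h\sup_{s\le2\varepsilon}s^{-\alpha}|I_s(x)|\Big).$$
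By (14), this vanishes as $h\to0$ and then $\varepsilon\to0$.

For $Y''$ choose $J'>Jf(x)$ and $\lambda=h^{-\theta}/J'$. Then
$$\lambda Y''\le\frac{Jf(x)}{J'}\,c_*\xi^\alpha\,\mathbb 1_{\xi>\varepsilon h^{-\gamma}}.$$
Lemma 15(iii) implies $\mathbb Ee^{\lambda Y''}\le1+o(h)$ and $\mathbb E|Y''|=o(h)$. By (3), $r(Y'')\le hB_hJ'+o(h)$. Subadditivity of $r$ proves the claim.

By (8) and (14), also $D_hf\to0$ almost everywhere. So, for a suitable $C$ depending on $f$, the functions
$$\big(|h^{-1}Rf-D_hf-BJf|-C\beta^{1/4}\omega_h\big)_+$$
tend to zero almost everywhere and are dominated by a multiple of $M_0$. Since $\beta^{1/4}\int_0^1\omega_h\,dm\to0$, we conclude that $h^{-1}Rf-D_hf\to BJf$ in $L^1([0,1],m)$. □

### 5.2 The evolution equation

**Definition 17** (Mild solution). Let $\Psi\in\mathcal L$. A function $u$ on $(0,1]\times\mathbb R$ is a *mild solution* of (2) if $u_t:=u(t,\cdot)\in\mathcal L$, both $u$ and $\partial_xu$ are continuous, $\partial_xu$ is bounded, and
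$$u_t=P_t\Psi+\int_0^tP_{t-s}\,\mathcal Nu_s\,ds.\tag{15}$$

**Theorem 18** (Limit of the nested EV@R). *Let $m=m_p$ satisfy Assumption 14, and let $\Psi\in\mathcal L$ and $\beta=\beta_0h^{a(m)}$. Then (2) has a unique mild solution $u$. For every $t\in(0,1]$, $S^{\lfloor nt\rfloor}\Psi\to u_t$ uniformly on $\mathbb R$.*

*Proof.* For two solutions put $\Delta(t)=\operatorname{Lip}(u_t-\tilde u_t)$. By (13) and Lemma 9(iv),
$$\Delta(t)\le C\int_0^t(t-s)^{\eta-1}\Delta(s)\,ds.$$
The exponential weight used in Proposition 11 gives $\Delta=0$. Then (15) gives $u=\tilde u$.

For existence and convergence write $V_k=S^k\Psi$ and
$$\widetilde V_k:=V_k-RV_{k-1}=P_{kh}\Psi+\sum_{j=1}^{k-1}P_{jh}RV_{k-1-j}.\tag{16}$$
By Proposition 11, the periodic functions $\widetilde V_k-P_{kh}\Psi$ are bounded in $C^1$, and
$$\|V_k-\widetilde V_k\|_\infty+[V_k-\widetilde V_k]_h\le Ch^\eta.$$

The terms of (16) with $jh<\varepsilon$ contribute $O(\varepsilon^\eta)$ in $C^1$. Each remaining term integrates $p_{jh}$ against a periodic measure of mass $O(h)$ per period. On $[\varepsilon,1]$ the kernels $p_t$ and $\partial_xp_t$ are uniformly continuous and decay exponentially off the diagonal. Hence $\widetilde V_{\lfloor nt\rfloor}(x)$ and its derivative in $x$ are asymptotically equicontinuous in $(t,x)$, for $t$ in compact subsets of $(0,1]$.

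By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\widetilde V_{\lfloor nt\rfloor}-u_t\to0$ in $C^1$, locally uniformly in $t$. The limit $u$ has the regularity required in Definition 17.

For each $s>0$ we then have $[V_{\lfloor ns\rfloor}-u_s]_h\to0$. By sublinearity, (8) and (9),
$$h^{-1}\big(RV_{\lfloor ns\rfloor}-Ru_s\big)\to0\quad\text{in }L^1([0,1],m).$$
Proposition 16 thus gives $h^{-1}RV_{\lfloor ns\rfloor}\cdot m\to\mathcal Nu_s$ weakly, with bounded masses.

By dominated convergence, the part of the sum in (16) with $jh\ge\varepsilon$ tends to $\int_0^{t-\varepsilon}P_{t-s}\mathcal Nu_s\,ds$. Letting $\varepsilon\to0$ gives (15). Uniqueness implies convergence of the whole sequence. □

At $\gamma=\gamma_*$ both terms in (2) carry the full rate $\beta_0$. They do not compete for entropy, because they act on mutually singular sets of states.

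**Corollary 19** (Larger levels). *Under Assumption 14, if $\beta/h^{a(m)}\to\infty$, then $S^n\mathrm{id}(x)\to\infty$ for every $x$.*

*Proof.* By monotonicity in $\beta$, it suffices to show that $u_1(x)\to\infty$ as $\beta_0\to\infty$, for $\Psi=\mathrm{id}$.

If $\gamma\le\gamma_*$, choosing $y=x+1$ gives $Ju_s\ge1/c_*$. Hence $u_1(x)\ge x+\beta_0/c_*$.

If $\gamma>\gamma_*$, put
$$g(x):=v\int_{-\infty}^xe^{-A\kappa_2d(y,x)}\,m(dy),\qquad\Phi(x):=\int_0^xg(y)\,dy,$$
where $v>0$ is chosen so that $\Phi(1)=1$. Then $\Phi''+A\kappa_2|\Phi'|\nu=v\,m$. By (4), $\Phi+vt$ is the mild solution with datum $\Phi$. As $|\Phi-\mathrm{id}|\le1$, monotonicity and translation equivariance of $S$ give $u_1(x)\ge x+v-2$. Finally, $v\to\infty$ as $A\to\infty$, by dominated convergence. □

### 5.3 Comparison with other dynamic risk measures

The mean semi-deviation $\mathbb EY+s\,\mathbb E(Y-\mathbb EY)_+$ is a law invariant coherent risk measure for $0\le s\le1$.

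**Proposition 20** (Mean semi-deviation). *Let Assumption 14 hold and let $s_0\ge0$. For every $\gamma$, Theorem 18 holds for the nested mean semi-deviation with $s=s_0h^\gamma$, with $\mathcal Nf$ replaced by $\frac12s_0\kappa_1|f'|\nu$.*

*Proof.* Here $h^{-1}Rf(x)=\frac12s_0h^{\gamma-1}\mathbb E_x|f(X_h)-P_hf(x)|\le Cs_0[f]_h\omega_h(x)$. This bound replaces (8). The first paragraph of the proof of Proposition 16 applies with $q=1$. The proofs of Proposition 11 and Theorem 18 are unchanged. □

The value process of a $g$-expectation with a Lipschitz driver and $g(\cdot,0)=0$ is a martingale under an equivalent measure, as one sees by linearizing the driver. The limit in Theorem 18 lacks this property.

**Proposition 21.** *Let $u$ be the limit in Theorem 18 for $\Psi=\mathrm{id}$.*

*(i) The process $Y_t=u(1-t,X_t)$ is not a local martingale under any measure equivalent to $\mathbb P_x$.*

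*(ii) If $\gamma\le\gamma_*$, then $u$ differs from the limit in Proposition 20 for every $s_0$.*

*Proof.* Let $l^y$ be the local time of $X$, normalized so that $\mathbb E_xl_t^y=\int_0^tp_s(x,y)\,ds$. Put
$$K_t:=A\kappa_2\int\!\!\int_0^t|u_{1-s}'(y)|\,dl_s^y\,\nu(dy)+B\int_0^tJu_{1-s}(X_s)\,ds.$$
By (15) and the Markov property, $Y_t+K_t=\mathbb E_x[X_1+K_1\mid\mathcal F_t]$. This is a time-changed Brownian martingale. It is therefore continuous, and its bracket is absolutely continuous with respect to $d\langle X\rangle$. If $Y$ were a local martingale under an equivalent measure, Girsanov's theorem would give $dK\ll d\langle X\rangle$.

Let $N$ be a Lebesgue null set carrying $m$ and $\nu$. Then $dK$ is carried by $\{t:X_t\in N\}$, which is $d\langle X\rangle$-null by the occupation formula. So $K_1=0$ almost surely. However, $u_s(y+1)-u_s(y)=1$ implies $\mathcal Nu_s\ne0$, and $p_t>0$ gives $\mathbb E_xK_1>0$. This proves (i).

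For (ii), equality of the limits would force equality of their compensators $K$. For the semi-deviation, $dK$ is singular to $dt$, because $\nu\perp m$ and $X$ spends no time in $m$-null sets. For EV@R we have $dK\ge(\beta_0/c_*)\,dt$. □

## 6 Summary

For periodic diffusions, the critical exponent of the nested Entropic Value-at-Risk takes all values in $[2-\sqrt2,1]$ and no others. Levels proportional to time correspond to one endpoint of this interval. On the self-similar examples, such levels lose all risk aversion for Lipschitz terminal costs.

For the non-arithmetic examples, the critical levels produce a finite limit that is not a $g$-expectation with a Lipschitz driver. At spectral dimension $2-\sqrt2$ and below, the limit also depends on the risk measure: EV@R gives a nonlocal generator, while the mean semi-deviation gives a local one.

## A Appendix

### Proof of Lemma 9

(i) The ternary addresses of two adjacent triadic intervals of equal length agree up to some digit and differ at the next. After that, one address consists of 2s and the other of 0s. The two outer weights are equal, so the masses are comparable, for $m$ and for $\nu$. Consequently, every interval of length at most one has mass comparable to that of any triadic interval of comparable length which meets it. Longer intervals have mass comparable to their length.

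For nested triadic intervals that are $k$ generations apart, the mass ratio lies between the $k$th powers of the smallest and the largest weight. So the ratios of $m$ and of $\nu$ are bounded above and below by constant multiples of positive powers of $|I|/|I'|$. This proves the first claim, and $\delta$ may be decreased as required. The second claim follows because $|I|\,m(I)=\nu(I)^{1/\gamma}$ for triadic $I$.

(ii) Let $\lambda\ge1$ and $x<y$ with $d(x,y)=\lambda^{-\gamma}$. Let $x'$ be the $d$-midpoint of $x$ and $y$. From $\varphi_\lambda''=\lambda\varphi_\lambda m$, $\varphi_\lambda'\ge0$ and (i),
$$\varphi_\lambda(y)\ge\varphi_\lambda(x)\big(1+\lambda\,m([x,x'])(y-x')\big)\ge(1+c)\varphi_\lambda(x).$$
Iteration and the reflection symmetry of $m$ give, for all $x,y$,
$$-\log\mathbb E_xe^{-\lambda T_y}\ge c\lfloor\lambda^\gamma d(x,y)\rfloor.\tag{17}$$
For $d(x,y)=zt^\gamma$ take $\lambda=\varepsilon z^\alpha/t$. If $\lambda\ge1$, then
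$$\mathbb P_x(T_y\le t)\le C\exp\big((\varepsilon-c\varepsilon^\gamma)z^\alpha\big),$$
which proves the claim for small $\varepsilon$. If $\lambda<1$, then $z$ is bounded and the claim is trivial.

(iii) The upper bound follows from (i) and (ii). For the lower bound let $\zeta$ be the exit time from $I=I_{\varepsilon t^\gamma}(x)$. The Green function of $I$ is at most $|I|$, so $\mathbb E_x\zeta\le|I|m(I)\le t/2$ for small $\varepsilon$. By optional stopping and (i),
$$\mathbb E_x|X_t-x|\ge\mathbb E_x|X_{t\wedge\zeta}-x|\ge\tfrac12\min_{y\in\partial I}|y-x|\ge c\ell_t(x).$$

(iv) Fix $y$ and an interval $I$ with $\nu(I)\le t^\gamma$. Put $z=d(y,I)/t^\gamma$ and $F(s)=P_s\mathbb 1_I(y)$ for $s\in[t/2,t]$. By (ii), $0\le F\le Ce^{-cz}$.

With $I_0=I_{t^\gamma}(y)$, every $g$ in the form domain satisfies
$$g(y)^2\le\frac{2\|g\|_{L^2(m)}^2}{m(I_0)}+2|I_0|\int g'^2dx\le\frac C{m(I_0)}\Big(\|g\|^2_{L^2(m)}+t\int g'^2dx\Big).$$
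Thus $F$ is smooth. Applying this bound to $g=L^2P_s\mathbb 1_I$, the spectral theorem gives
$$|F''|\le Ct^{-2}\big(m(I)/m(I_0)\big)^{1/2}\le Ct^{-2}(1+z)^K.$$
Taylor's formula with the backward step $\frac t2e^{-cz/2}$ now yields $|F'(t)|\le Ct^{-1}e^{-c'z}$.

The function $p_t(\cdot,y)=P_{t/2}\,p_{t/2}(\cdot,y)$ lies in the domain of $L$. The increment of $\partial_xp_t(\cdot,y)$ over $I$ equals $\int_ILp_t(\cdot,y)\,dm=F'(t)$. Sum these increments from $x$ to infinity, in the direction away from $y$. The limit at infinity is zero because $\partial_xp_t(\cdot,y)\in L^2(dx)$. This gives the bound for $\partial_xp_t$. One further integration, using $p_t(\cdot,y)\in L^2(m)$, gives the bound for $p_t$.

Finally, $(t,y)\mapsto p_t(\cdot,y)$ is continuous into $L^2(m)$, since $\langle p_t(\cdot,y),p_s(\cdot,y')\rangle=p_{t+s}(y,y')$. By the semigroup property it is also continuous in the graph norm of $L$. That norm controls the $C^1$ norm on compact sets, so $\partial_xp$ is jointly continuous. □

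### Proof of Lemma 15

For a triadic interval $I\subset[0,1]$ put $\tau_I=|I|\,m(I)$. Inside $I$, the diffusion is an affine copy of the diffusion inside $[0,1]$, with all times multiplied by $\tau_I$.

*A renewal argument.* Let $\mu_h$, $0<h\le1$, be atomless periodic measures. Suppose that there is a continuous function $Z$ on $(0,\infty)$ such that, for each triadic $I\subset[0,1]$,
$$\mu_h(I)=Z(h/\tau_I)+O(\log(1/h))\qquad(h\to0).\tag{18}$$
Then $h^\gamma\mu_h$ converges weakly to a multiple of $\nu$.

Indeed, additivity gives $Z(h)=\sum_iZ(h/\tau_i)+O(\log(1/h))$. The function $z(s)=e^{-\gamma s}Z(e^{-s})\mathbb 1_{s\ge0}$ therefore satisfies
$$z(s)=\sum_i\tau_i^\gamma\,z(s+\log\tau_i)+e(s),$$
where $e$ is piecewise continuous and $O((1+s)e^{-\gamma s})$. So $e$ is directly Riemann integrable, and the step distribution is non-arithmetic by Assumption 14. The key renewal theorem (Feller (1971, Section XI.1)) shows that $z$ has a finite limit $z_\infty$. Then (18) gives $h^\gamma\mu_h(I)\to z_\infty\tau_I^\gamma=z_\infty\nu(I)$ for each triadic $I$.

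(i) Take $\mu_h(dx)=h^{-1}\|X_h-x\|_q\,m(dx)$. Let $\zeta_I$ be the exit time from $I$ and put
$$Z(h)=h^{-1}\int_0^1\|X_{h\wedge\zeta_{[0,1]}}-x\|_q\,m(dx).$$
By scaling, the corresponding stopped integral over $I$ is exactly $Z(h/\tau_I)$. Lemma 9(i) and (ii) give
$$\|X_h-X_{h\wedge\zeta_I}\|_q\le C\ell_h(x)\,e^{-c\,d(x,\partial I)/h^\gamma}.$$
By (7), the integral of this bound over $I$ is at most $Ch$. Thus (18) holds. The limit constant $\kappa_q$ is positive by Lemma 9(iii) and (7).

(ii) and (iii). Put $\lambda=1/h$ and $\mu_h=d\log\varphi_\lambda$. For a triadic interval $I=[x,y]$ let $\chi$ solve $L\chi=\lambda\chi$ with $\chi(x)=1$ and $\chi'(x)=0$. By scaling, $\log\chi(y)=Z(h/\tau_I)$ for a continuous function $Z$ that does not depend on $I$.

The Wronskian identity gives $(\varphi_\lambda/\chi)'=\varphi_\lambda'(x)/\chi^2$, and $\chi\ge1$. Therefore
$$0\le\mu_h(I)-\log\chi(y)\le\log\big(1+\varphi_\lambda'(x)/\varphi_\lambda(x)\big).$$
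Moreover, for $\lambda\ge1$,
$$\varphi'_\lambda(x)=\lambda\int_{-\infty}^x\varphi_\lambda\,dm\le\frac{\lambda\,\varphi_\lambda(x)}{1-e^{-\Lambda(1)}}.$$
So (18) holds again. As $\nu$ is atomless, the weak convergence is uniform over intervals in a period. Periodicity and reflection symmetry then give
$$-\log\mathbb E_xe^{-\lambda T_y}=(c_0+o(1))\,d(x,y)\,\lambda^\gamma\qquad(\lambda\to\infty),\tag{19}$$
uniformly for $d(x,y)\ge\varepsilon$. Here $c_0>0$ by (17).

De Bruijn's Tauberian theorem (Bingham et al. (1987, Theorem 4.12.9)) states the following for a positive random variable $T$ and $b>0$. The relation $-\log\mathbb Ee^{-\lambda T}\sim b\lambda^\gamma$ as $\lambda\to\infty$ is equivalent to
$$-\log\mathbb P(T\le h)\sim(1-\gamma)\gamma^\theta b^\alpha h^{-\theta}\qquad(h\to0).$$
This proves (ii) with $c_*=(1-\gamma)\gamma^\theta c_0^\alpha$.

For (iii), consider the two points $y$ with $d(x,y)=r$. Apply (19) in the bound $\mathbb P_x(T_y\le h)\le e^{\lambda h}\,\mathbb E_xe^{-\lambda T_y}$ with $\lambda=(c_0\gamma r/h)^\alpha$. The resulting exponent is $-(c_*+o(1))r^\alpha h^{-\theta}$, uniformly in $r\ge\varepsilon$. □
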